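# Flow Matching for Overlapping Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (CVPR 2026) proved that flow matching from a mixture source with mode coupling is as straight and as short as single-mode flow matching, provided that the modes are affine copies of one shape with disjoint bounded supports. No Gaussian mixture source meets this condition. We remove the separation requirement, and assume regularity and concentration only within each mode. For $m$ modes placed anywhere in $\mathbb R^d$, the sampling trajectory stays within root-mean-square distance $O(\sqrt{\log m})$ of the trajectory of a single mode, in both position and velocity. This rate is dimension-free and optimal. For Gaussian mixture sources we also remove the common shape, and show that the straightness equals its single-mode value up to a factor $1+O(\log^3(md)/\sqrt d)$. Finally, we show that the uniform Lipschitz bound fails under overlap, and replace it with Jacobian bounds that are logarithmic in $m$.

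## 1. Introduction

Flow matching (FM) generates data by integrating a velocity field that carries a source distribution to a target [2, 3]. For clustered targets, the MM-FM method of Luo et al. [1] uses a fitted Gaussian mixture model (GMM) as the source and pairs each data point with noise from its own mode. Their main theorem bounds the straightness, the length and the Lipschitz constant of this flow by those of a single-mode problem.

That theorem rests on three simplifications: **(1)** the modes have disjoint bounded supports; **(2)** the assignment to modes is hard; and **(3)** all modes have one shape. Under the first two, the problem splits into $m$ flows that never meet. The algorithm itself uses Gaussian tails and soft assignments, so its field blends the fields of all modes, and a trajectory can pass from one mode to another many times. This leads to our question: *does mode coupling still reduce generation to a single-mode problem when the modes **overlap**?*

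We show that it does, at a cost set by the entropy of the mixture weights. A trajectory may change its mode, but it is unlikely ever to visit two modes whose fields differ much.

Our contributions are: (1) **proving** two-sided, dimension-free comparisons of trajectories, straightness and length, together with a Jacobian bound, without separation (Theorem 3.1); (2) **extending** the comparisons to GMM sources with a different target shape in every mode, which covers soft coupling at a fixed point of the EM algorithm (Theorem 3.2); and (3) **constructing** examples showing that the straightness and Lipschitz inequalities of [1] fail under overlap, and that the rate $\sqrt{\log m}$ is optimal (Theorem 3.3).

## 2. Technical Background and Related Work

### 2.1. Flow Matching and Its Complexity

**Flows.** Given a coupling $(X_0,X_1)$ with finite second moments, let $X_t=(1-t)X_0+tX_1$ have law $p_t$. The FM field is $u_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$. A *flow* of $u$ is a random absolutely continuous curve $Z$ with $\dot Z_t=u_t(Z_t)$ for almost every $t$ and $Z_t\sim p_t$ for every $t$. A flow exists by the superposition principle, which represents every finite-energy solution of the continuity equation in this way [4, Theorem 8.2.1]. When the ODE is well posed, it is the usual sampler. Our results hold for every flow.

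**Complexity measures.** As in [1, 3], the straightness and the total length are

$$S=\mathbb E\int_0^1\|\dot Z_t-(Z_1-Z_0)\|^2dt=\mathbb E\int_0^1\|\dot Z_t\|^2dt-\mathbb E\|Z_1-Z_0\|^2,\qquad \mathrm{Len}=\mathbb E\int_0^1\|\dot Z_t\|\,dt .$$

The third measure is the size of the Jacobian $\nabla u_t$.

### 2.2. Theory of Mode Coupling

The closest result is Theorem 3.1 of [1], described above. Its authors also argue that the unconditional and mode-conditional fields nearly coincide. Closeness at each fixed time does not control trajectories, because the relevant mode changes along the path.

Ducotterd et al. [5] identify soft mode coupling with an entropic transport optimum when the source has a shared isotropic covariance. They also note that a stationary fit gives the correct source marginal. Hertrich et al. [6] study affine equivariance of FM and write the field between Gaussian mixtures as an average of component fields.

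### 2.3. Similar but Different Works

For targets close to isotropic Gaussian mixtures, Li, Cai and Wei [7] prove diffusion sampling bounds that are logarithmic in $m$ and need no separation. Aghapour and Bayraktar [8] and Wainwright [9] obtain bounds in terms of entropy. For Gaussian modes with a shared isotropic covariance, our Jacobian bound reduces to a posterior variance estimate of the kind used in [7, 8], and we do not claim that case. These works concern the output law of a stochastic sampler, whereas straightness depends on whole ODE trajectories.

Iguchi and Fearnhead [10] treat unequal Gaussian covariances under a separation that grows with the dimension. Zhou et al. [11] analyze Euler sampling from non-Gaussian sources under the independent coupling. For GMM sources, their bound grows with the dimension and with the largest distance between means.

Table 1. Scope of the closest guarantees.

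| | [1] | [7, 8] | [11] | Ours |
|---|---|---|---|---|
| Mode coupling | ✓ | ✗ | ✗ | ✓ |
| Overlapping modes | ✗ | ✓ | ✓ | ✓ |
| Straightness and length | ✓ | ✗ | ✗ | ✓ |

## 3. Method

### 3.1. Our Setting and Construction

**Mixture model.** Let $K\in[m]$, $m\ge2$, have weights $c_k>0$ and entropy $H=\sum_kc_k\log(1/c_k)\le\log m$. The means $\mu_k\in\mathbb R^d$ are arbitrary. We choose units so that $\kappa^{-1}I\preceq\Sigma_k\preceq I$ for all $k$, and put $A_k=\Sigma_k^{1/2}$.

Given $K=k$, draw $Y_0\sim\tilde p$ and $Y_1\sim\tilde q_k$ independently. These densities have mean zero and identity covariance. Set

$$Y=(Y_0,Y_1),\qquad Y_t=(1-t)Y_0+tY_1,\qquad X_t=\mu_K+A_KY_t .$$

The pair $(X_0,X_1)$ is the *mode coupling*. Write $\tilde p_t^k$ and $p_t^k$ for the densities of $Y_t$ and $X_t$ given $K=k$. Let $\tilde u^k$ be the FM field of the unimodal problem from $\tilde p$ to $\tilde q_k$. Then

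$$u_t=\sum_kr_k\,u_t^k,\qquad r_k=\frac{c_kp_t^k}{p_t},\qquad u_t^k(x)=A_k\tilde u_t^k\big(A_k^{-1}(x-\mu_k)\big).\tag{3.1}$$

**Relation to MM-FM.** The model analyzed in [1] has $\tilde q_k=\tilde q$, equal weights and separated supports. Our model also contains the soft coupling of their algorithm. Let $q$ be a target density, and let $(c_k,\mu_k,\Sigma_k)$ be a fixed point of population EM with responsibilities $w_k$. The fixed-point equations say that $w_kq/c_k$ is a probability density with mean $\mu_k$ and covariance $\Sigma_k$. Standardizing it gives $\tilde q_k$, with $\tilde p=\mathcal N(0,I)$.

Diagonal GMMs are covered too. If all $\Sigma_k$ are diagonal, the proofs use isotropy only through the means of diagonal quadratic forms, so unit coordinate variances suffice.

**Single-mode benchmark.** The *mode-conditional flow* $Z^*$ draws $K$, starts from $p_0^K$ and follows $u^K$. Let $S^*$ and $\mathrm{Len}^*$ be its straightness and length, and let $\tilde S_k$ and $\widetilde{\mathrm{Len}}_k$ be those of $\tilde u^k$. By (3.1),

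$$\frac1\kappa\sum_kc_k\tilde S_k\le S^*\le\sum_kc_k\|\Sigma_k\|_{\rm op}\tilde S_k,\qquad \mathrm{Len}^*\le\sum_kc_k\|\Sigma_k\|_{\rm op}^{1/2}\,\widetilde{\mathrm{Len}}_k .\tag{3.2}$$

If the modes lie in convex sets at positive distance from each other, a flow cannot change mode. Then $S=S^*$ and $\mathrm{Len}=\mathrm{Len}^*$, and (3.2) gives the first two bounds of [1].

For the Jacobian we measure the excess

$$N_t(x)=\big(\|\nabla u_t(x)\|_{\rm op}-\max_k\mathrm{Lip}(u_t^k)\big)_+ .$$

Here $\nabla u_t^k=A_k(\nabla\tilde u_t^k)A_k^{-1}$. Thus $\mathrm{Lip}(u_t^k)\le\sqrt\kappa\,\mathrm{Lip}(\tilde u_t^k)$, and the two constants are equal for scalar $\Sigma_k$. Since conjugation can increase the Euclidean operator norm, the third bound of [1] should be read for scalar covariances or in each mode's Mahalanobis norm.

**Coupling the two flows.** Given a flow $Z$ of $u$, draw a label $K_1$ from the law of $K$ given $X_1=Z_1$. Then solve

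$$\dot Z_t^*=u_t^{K_1}(Z_t^*),\qquad Z_1^*=Z_1\tag{3.3}$$

backward in time. The pair $(K_1,Z_1)$ has the law of $(K,X_1)$. So, under the assumption below, $Z^*$ is a mode-conditional flow.

### 3.2. Theoretical Analysis

**Assumption 1.** For every $k$:

1. The field $\tilde u_t^k$ is $L$-Lipschitz on $\mathbb R^d$ for all $t\in(0,1)$.
2. Given $K=k$, every 1-Lipschitz $f:\mathbb R^{2d}\to\mathbb R$ satisfies $\mathbb P(|f(Y)-\mathbb Ef(Y)|\ge x)\le2e^{-x^2/\sigma^2}$ for all $x>0$.

Both items concern one mode at a time, and neither restricts the means or the weights. The first is a time-uniform version of the regularity assumed in [1]. The second holds for bounded supports and under a log-Sobolev inequality. If $\tilde p=\mathcal N(0,I)$, it follows from the first with $\sigma=\sqrt2e^L$, because $Y$ is then an $e^L$-Lipschitz image of a standard Gaussian.

Throughout, $C$ denotes constants that depend only on $L,\sigma,\kappa$. We measure overlap by

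$$\Xi=\min\Big\{H,\ m\sum_{j\ne k}e^{-\Delta_{jk}^2/C_0}\Big\},\qquad \Delta_{jk}^2=\|\mu_j-\mu_k\|^2+\|\Sigma_j-\Sigma_k\|_F^2,$$

where $C_0$ is the constant of Lemma 6.2. Always $\Xi\le\log m$, and $\Xi$ decays rapidly once the modes separate in mean or in covariance.

**Theorem 3.1.** *Let Assumption 1 hold, with a common shape $\tilde q_k=\tilde q$. Then the coupling (3.3) satisfies*

$$\mathbb E\int_0^1\|\dot Z_t-\dot Z_t^*\|^2dt\le C\,\Xi .\tag{3.4}$$

*Moreover:*

1. *The straightness satisfies $|\sqrt S-\sqrt{S^*}|\le C\sqrt\Xi$. If $\tilde p=\mathcal N(0,I)$, then $|\sqrt{S/S^*}-1|\le C\sqrt{\Xi/d}$.*
2. *The length satisfies $\mathrm{Len}^*-C\sqrt\Xi\le\mathrm{Len}\le\mathrm{Len}^*$.*
3. *Fix $t\in(0,1)$ and let $L_t=\mathrm{Lip}(\tilde u_t)$. If $\tilde p_t>0$ and $\nabla\log\tilde p_t$ is $M_t$-Lipschitz, then for every $\delta\in(0,1)$,*
$$\mathbb EN_t(X_t)\le CL_tM_t\,\Xi,\qquad \mathbb P\big(N_t(X_t)>CL_tM_t\log(m/\delta)\big)\le\delta .$$

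All proofs are in Sec. 6. Since $Z_1=Z_1^*$, the bound (3.4) also controls $\mathbb E\sup_t\|Z_t-Z_t^*\|^2$. Combined with (3.2), the theorem keeps the leading straightness and length constants of [1] and adds a dimension-free error. For a Gaussian source, item 3 always applies with $M_t=(1+L)/(1-t)$, by (6.4) below.

A GMM fitted to data leaves a different shape in each mode. Two modes can then share their mean and covariance and still have very different fields. The next result covers this case.

**Theorem 3.2.** *Let $\tilde p=\mathcal N(0,I)$, and let $\tilde q_1,\dots,\tilde q_m$ be any shapes satisfying item 1 of Assumption 1. Put $\Lambda=\log(2md)$. Then the coupling (3.3) satisfies*

$$\mathbb E\int_0^1\|\dot Z_t-\dot Z_t^*\|\,dt\le C\Lambda^3.\tag{3.5}$$

*Moreover:*

1. *The straightness satisfies $|S/S^*-1|\le C\Lambda^3/\sqrt d$. In particular,*
$$S\le\Big(1+\frac{C\Lambda^3}{\sqrt d}\Big)\sum_kc_k\|\Sigma_k\|_{\rm op}\,\tilde S_k .$$
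2. *The length satisfies $\mathrm{Len}^*-C\Lambda^3\le\mathrm{Len}\le\mathrm{Len}^*$.*
3. *The Jacobian satisfies $\int_0^1t(1-t)\,\mathbb EN_t(X_t)\,dt\le CH$.*

Our last result shows that overlap has a real cost.

**Theorem 3.3.** *Take $\tilde p=\mathcal N(0,I)$, a common shape, equal weights and $\Sigma_k=I$. There is an absolute constant $c>0$ such that the following holds.*

1. *For every $B\ge4$ there is an $L$ such that, for arbitrarily large $d$ and $m=2^d$, some instance satisfies Assumption 1 with this $L$ and has*
$$S\ge B\,S^*,\qquad \sqrt S-\sqrt{S^*}\ge c\sqrt{\log m}.$$
2. *Let $\tilde q=\mathcal N(0,I)$ and $t\in(0,1)\setminus\{1/2\}$. Already for $m=2$, the ratio $\mathrm{Lip}(u_t)/L_t$ can be arbitrarily large. For every $m\ge3$, some instance has*
$$\mathbb P\Big(\|\nabla u_t(X_t)\|_{\rm op}\ge L_t\big(\tfrac16\log(m-1)-1\big)\Big)\ge\frac c{\sqrt{\log m}} .$$

In summary, the dependence on $m$ in (3.4) and in the straightness bound is optimal, and the $\log m$ in the Jacobian tail bound is necessary. For a Gaussian source, a common shape and fixed $L,\kappa$, we have $S/S^*\to1$ whenever $\log m=o(d)$. This conclusion fails in general if $\log m$ is allowed to be a fixed fraction of $d$ (Sec. 6.4).

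## 4. Examples

**Admissible modes.** Let $\tilde p=\mathcal N(0,I)$ and $\tilde q_k\propto e^{-V_k}$ with $\alpha I\preceq\nabla^2V_k\preceq\beta I$, $\alpha>0$. We have

$$(1-t)\nabla\tilde u_t^k=t(1-t)^{-2}\,\mathrm{Cov}(Y_1\mid Y_t,K=k)-I.$$

The Brascamp–Lieb and Cramér–Rao inequalities place the eigenvalues of $\nabla\tilde u_t^k$ between the values of $\frac{t-\lambda(1-t)}{t^2+\lambda(1-t)^2}$ at $\lambda=\beta$ and $\lambda=\alpha$. So Assumption 1 holds with dimension-free constants. This calculation is standard; see [12, 13] for wider classes. In particular, our theorems cover every GMM target with well-conditioned covariances.

**Overlap can bend a nearly straight flow.** In $\mathbb R^n$, let $U$ be uniform on $\{\pm\sqrt n\,e_i\}$ and let $G$ be an independent standard Gaussian. For large $n$ and small $\tau$, the flow from $\mathcal N(0,I)$ to the law of $\sqrt{1-\tau^2}\,U+\tau G$ is nearly straight. Placing products of this shape at the vertices of a hypercube gives Theorem 3.3(1).

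**Soft boundaries have large Jacobians.** Place Gaussian modes at orthogonal means of norm about $\sqrt{\log m}$. With probability at least $c/\sqrt{\log m}$, a sample falls where the responsibility of its own mode is near $1/2$. The field changes quickly there, which gives Theorem 3.3(2).

## 5. Conclusion

Mode coupling reduces multimodal FM to single-mode FM even when the modes overlap, with an error logarithmic in the number of modes. The results concern exact population fields, and our constants grow exponentially with $L$. We do not know whether the factor $\Lambda^3$ for unequal shapes can be lowered to $\sqrt H$.

## 6. Proofs

Write $\mathbb E_k$ for expectation given $K=k$. Put $n_t^2=t^2+(1-t)^2\in[\frac12,1]$, and write $\chi_t^k=\nabla\log p_t^k$ for the scores when they exist.

Since $\mathbb E_k\tilde u_t^k(Y_t)=0$, we have $\|\tilde u_t^k(y)\|\le L(\|y\|+\sqrt d)$. The flow map $T_t^k$ of $\tilde u^k$ pushes $\tilde p$ to $\tilde p_t^k$. Both it and its inverse are $e^L$-Lipschitz.

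### 6.1. Labels Along a Trajectory

Fix a flow $Z$ of $u$. A *draw at time $s$* is a pair $(K_s,Y')$ sampled from the law of $(K,Y)$ given $X_s=Z_s$. Different draws, even at the same time, are conditionally independent given $Z$. We use at most three at once. Each draw has the law of $(K,Y)$ and satisfies

$$Z_s=\mu_{K_s}+A_{K_s}Y_s',\qquad u_s(Z_s)=\mathbb E\big[A_{K_s}(Y_1'-Y_0')\mid Z,\text{ other draws}\big].\tag{6.1}$$

The first lemma bounds the bias caused by conditioning. The principle is the one used for selection bias in [14].

**Lemma 6.1.** *Let $(K',Y')$ have the law of $(K,Y)$. Let $E$ be an event with $0<\mathbb P(E)\le\frac12$, and put $h=\log(1/\mathbb P(E))$.*

*(a) If each $f_k$ is $M$-Lipschitz with $\mathbb E_kf_k(Y)=0$, then $\mathbb E[f_{K'}(Y')^2\mid E]\le CM^2h$.*

*If also $E\subset\{K'=k\}$, then the following hold.*

*(b) For every matrix $\Gamma$, $\ \mathbb E\big[|Y'^\top\Gamma Y'-\mathbb E_kY^\top\Gamma Y|\ \big|\ E\big]\le C(\|\Gamma\|_F\sqrt h+\|\Gamma\|_{\rm op}h)$.*

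*(c) For every matrix $B$ and every $M$-Lipschitz map $F$ with $\mathbb E_kF(Y)=0$,*
$$\mathbb E[\|BF(Y')\|^2\mid E]\le CM^2(\|B\|_F^2+\|B\|_{\rm op}^2h).$$

*Proof.* For any random variable $\xi$, we have $\mathbb P(|\xi|>x\mid E)\le\min\{1,e^h\mathbb P(|\xi|>x)\}$. Integrating this bound and using $h\ge\log2$ gives (a).

For (b), integrate instead the tail bound of [15]. It states that a centered vector satisfying item 2 of Assumption 1 for convex $f$ obeys, with an absolute constant $c$,

$$\mathbb P\big(|Y^\top\Gamma Y-\mathbb EY^\top\Gamma Y|\ge x\big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\sigma^4\|\Gamma\|_F^2},\frac x{\sigma^2\|\Gamma\|_{\rm op}}\Big\}\Big).$$

For (c), concentration applied to each coordinate of $BF$ gives $\mathbb E_k\|BF\|^2\le CM^2\|B\|_F^2$. Now apply (a) to $\|BF\|-\mathbb E_k\|BF\|$, which is $M\|B\|_{\rm op}$-Lipschitz. ∎

The next lemma shows that repeated changes of mode do not accumulate.

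**Lemma 6.2.** *Let $J,J'$ be the labels of two draws, at any two times, and put $P_{jk}=\mathbb P(J=j,J'=k)$. For the pairs $j\ne k$ with $P_{jk}>0$ there are numbers $h_{jk}$ such that*

$$\log\frac1{P_{jk}}\le h_{jk}\le\log\frac m{P_{jk}},\qquad \Delta_{jk}^2\le\frac{C_0}2h_{jk},\qquad \sum_{j\ne k}P_{jk}h_{jk}\le3\,\Xi,$$

*where $C_0$ depends only on $\sigma$.*

*Proof.* By symmetry, let the two times be $t_1\le t_2$. Put $E=\{J=j,J'=k\}$. Then $\mathbb P(E)\le\min(c_j,c_k)\le\frac12$.

*Means.* On $E$,

$$\mu_k-\mu_j=(Z_{t_1}-\mu_J)+\int_{t_1}^{t_2}u_s(Z_s)\,ds-(Z_{t_2}-\mu_{J'}).$$

Project onto the fixed direction of $\mu_k-\mu_j$ and take expectations given $E$. By (6.1) and Lemma 6.1(a), each of the three terms contributes at most $C\sqrt{\log(1/P_{jk})}$. Hence

$$\|\mu_j-\mu_k\|^2\le C\log(1/P_{jk}).\tag{6.2}$$

*Covariances.* Let $B=\Sigma_k-\Sigma_j$, so $\|B\|_{\rm op}\le1$. Define

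$$Q(s,x)=n_s^{-2}(x-\mu_j)^\top B(x-\mu_j).$$

For a draw $(i,Y')$ at time $s$, put $\theta(\tau)=Q(\tau,\mu_i+A_iY_\tau')$. By (6.1), $Q(s,Z_s)=\theta(s)$. For a fresh draw, we also have $\frac d{ds}Q(s,Z_s)=\mathbb E[\theta'(s)\mid Z,J,J']$.

Both $\theta(s)$ and $\theta'(s)$ are quadratic polynomials in $Y'$. Their constant terms are at most $C\|\mu_i-\mu_j\|^2$ in size. Their linear coefficients have norm at most $C\|\mu_i-\mu_j\|$. Their quadratic parts have matrices with Frobenius norm at most $C\|B\|_F$ and operator norm at most $C$.

The quadratic part of $\theta(\tau)$ has $\mathbb E_i$-mean $\operatorname{tr}(B\Sigma_i)$ for every $\tau$. So the quadratic part of $\theta'(s)$ has $\mathbb E_i$-mean zero.

Let $E'\subset E$ be an event on which this draw has label $i$, and put $h'=\log(1/\mathbb P(E'))$. By (6.2), applied to $J$ and this draw, $\|\mu_i-\mu_j\|^2\le Ch'$. Lemma 6.1(a,b) therefore gives

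$$\big|\mathbb E[\theta(s)\mid E']-\operatorname{tr}(B\Sigma_i)\big|+\big|\mathbb E[\theta'(s)\mid E']\big|\le C\big(h'+\|B\|_F\sqrt{h'}\big)\le\tfrac14\|B\|_F^2+Ch'.$$

Use this with $E'=E$ for the two original draws. For a fresh draw at each $s\in(t_1,t_2)$, use it with $E'=E\cap\{K_s=i\}$. The average of $h'$ over $i$, given $E$, is $\log(1/P_{jk})+H(K_s\mid E)$, where the last term is the entropy of the law of $K_s$ given $E$. Set

$$h_{jk}=\log\frac1{P_{jk}}+\int_{t_1}^{t_2}H(K_s\mid E)\,ds .$$

The fundamental theorem of calculus for $Q(s,Z_s)$ now yields

$$\|B\|_F^2=\operatorname{tr}(B\Sigma_k)-\operatorname{tr}(B\Sigma_j)\le\tfrac34\|B\|_F^2+Ch_{jk}.$$

Together with (6.2), this proves the first two claims.

*Summation.* First, $\sum_{j\ne k}P_{jk}h_{jk}\le H(J,J')+\sup_sH(K_s\mid J,J')\le3H$. Second, the first two claims give $P_{jk}\le me^{-2\Delta_{jk}^2/C_0}$. Since $\log x\le\sqrt x$, we get $P_{jk}h_{jk}\le\sqrt{mP_{jk}}\le me^{-\Delta_{jk}^2/C_0}$. ∎

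**Lemma 6.3.** *In Lemma 6.2, let $J$ be drawn at time $t$. For $j\ne k$, let $E'\subset\{J=j,J'=k\}$ have probability $e^{-h'}>0$. Put $y=A_j^{-1}(Z_t-\mu_j)$ and $y'=A_k^{-1}(Z_t-\mu_k)$. If $F$ is $M$-Lipschitz and $\mathbb E_jF(Y_t)=0$, then for either sign,*

$$\mathbb E[\|y-y'\|^2\mid E']\le C(\Delta_{jk}^2+h'),\qquad \mathbb E\big[\|A_j^{\pm1}F(y)-A_k^{\pm1}F(y')\|^2\mid E'\big]\le CM^2(\Delta_{jk}^2+h').$$

*Proof.* Take the Frobenius inner product of $\Sigma_j-\Sigma_k=A_j(A_j-A_k)+(A_j-A_k)A_k$ with $A_j-A_k$. This gives $\|A_j-A_k\|_F\le\frac{\sqrt\kappa}2\Delta_{jk}$. Hence $\|A_j^{\pm1}-A_k^{\pm1}\|_F\le C\Delta_{jk}$, and the operator norms of these differences are at most $C$. On $E'$, the vector $y$ equals $Y_t'$ for the draw of $J$. Apply Lemma 6.1(c) to

$$y'-y=A_k^{-1}\big(\mu_j-\mu_k+(A_j-A_k)y\big)$$

and to the first term of

$$A_j^{\pm1}F(y)-A_k^{\pm1}F(y')=(A_j^{\pm1}-A_k^{\pm1})F(y)+A_k^{\pm1}\big(F(y)-F(y')\big).$$

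The second term has norm at most $CM\|y-y'\|$. ∎

**Lemma 6.4.** *For $a\in\{1,2\}$, the coupling (3.3) satisfies*

$$\mathbb E\int_0^1\|\dot Z_t-\dot Z_t^*\|^adt\le C\int_0^1\mathbb E\big\|u_t^{K_t}(Z_t)-u_t^{K_1}(Z_t)\big\|^adt .$$

*Proof.* Let $\xi_t=u_t(Z_t)-u_t^{K_1}(Z_t)$. Then $\|\dot Z_t-\dot Z_t^*\|\le\|\xi_t\|+\sqrt\kappa L\|Z_t-Z_t^*\|$. Grönwall's inequality, run backward from time 1, gives $\sup_t\|Z_t-Z_t^*\|\le C\int_0^1\|\xi_t\|dt$. Finally, $\xi_t=\mathbb E[u_t^{K_t}(Z_t)-u_t^{K_1}(Z_t)\mid Z,K_1]$, so Jensen's inequality finishes the proof. ∎

### 6.2. Proof of Theorem 3.1

Apply Lemma 6.3 with $(J,J')=(K_t,K_1)$, $F=\tilde u_t$ and $E'=\{J=j,J'=k\}$. By Lemma 6.2,

$$\mathbb E\|u_t^{K_t}(Z_t)-u_t^{K_1}(Z_t)\|^2\le C\sum_{j\ne k}P_{jk}h_{jk}\le C\,\Xi .$$

Lemma 6.4 then gives (3.4).

**Straightness and length.** As functions of $\dot Z$, both $\sqrt S$ and $\mathrm{Len}$ are seminorms bounded by $(\mathbb E\int\|\dot Z_t\|^2dt)^{1/2}$. So (3.4) bounds both differences by $C\sqrt\Xi$. Jensen's inequality in (3.1) gives $\mathrm{Len}\le\mathrm{Len}^*$. The ratio bound follows from $S^*\ge d/C$, which is proved independently in Lemma 6.8.

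**Jacobian.** Since $\nabla r_k=r_k(\chi_t^k-\sum_jr_j\chi_t^j)$, we have almost everywhere

$$\nabla u_t=\sum_kr_k\nabla u_t^k+\frac12\sum_{j,k}r_jr_k\,(u_t^j-u_t^k)(\chi_t^j-\chi_t^k)^\top.\tag{6.3}$$

Let $J,J'$ be two labels drawn at time $t$. Put $\delta u=(u_t^J-u_t^{J'})(Z_t)$ and $\delta\chi=(\chi_t^J-\chi_t^{J'})(Z_t)$. Then $N_t(Z_t)\le\mathbb E[\|\delta u\|\|\delta\chi\|\mid Z]$.

The function $\nabla\log\tilde p_t$ is centered under $\tilde p_t$, and $\chi_t^k(x)=A_k^{-1}(\nabla\log\tilde p_t)(A_k^{-1}(x-\mu_k))$. So Lemma 6.3 and Cauchy–Schwarz give, for every $E'$ as in that lemma,

$$\mathbb E[\|\delta u\|\|\delta\chi\|\mid E']\le CL_tM_t(\Delta_{jk}^2+h').$$

Summing over the events $\{J=j,J'=k\}$ proves the bound on the mean.

For the tail, let $W=\{N_t(Z_t)>x\}$ have probability $\delta_0>0$, and put $w_{jk}=\mathbb P(W,J=j,J'=k)$. Since $w_{jk}\le P_{jk}$, we have $\Delta_{jk}^2\le C\log(m/w_{jk})$. By concavity of the logarithm,

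$$x\,\delta_0<\mathbb E[N_t(Z_t);W]\le CL_tM_t\sum_{j,k}w_{jk}\log\frac m{w_{jk}}\le CL_tM_t\,\delta_0\log\frac{m^3}{\delta_0}.$$

Thus $\delta_0\le\delta$ when $x=3CL_tM_t\log(m/\delta)$. ∎

### 6.3. Proof of Theorem 3.2

Now $\tilde p=\mathcal N(0,I)$, and $G$ denotes a standard Gaussian vector. For $t\in(0,1)$ all densities are smooth and positive. From $Y_1-Y_0=(Y_t-Y_0)/t$ and Tweedie's formula,

$$t\,\tilde u_t^k(y)=y+(1-t)\nabla\log\tilde p_t^k(y),\qquad t\,u_t^k(x)=x-\mu_k+(1-t)\Sigma_k\chi_t^k(x).\tag{6.4}$$

Moments no longer determine the fields, so we proceed in three steps. The labels $K_t$ and $K_1$ have close shapes at time $t$ (Lemma 6.5). Their fields were therefore close before time $t$ (Lemma 6.6). An entropy argument then shows that their fields are close at time $t$ itself, on average over $t$ (Lemma 6.7).

**Lemma 6.5.** *Let $t\in(0,1)$ and $j\ne k$. If $E=\{K_t=j,K_1=k\}$ has probability at least $1/(m^2d)$, then $W_2(\tilde p_t^j,\tilde p_t^k)\le C\Lambda$.*

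*Proof. Step 1: a divergence bound.* This is a change-of-variables argument in the style of [16]. Let $\rho$ be a smooth positive density with $\nabla^2\log\rho\succeq-\beta^2I$. Let $w$ be a smooth field with $\beta\|w\|+\|\nabla w\|_F\le\frac12$ everywhere, and put

$$\operatorname{div}_\rho w=\operatorname{div}w+w\cdot\nabla\log\rho .$$

The map $x\mapsto x+w(x)$ is a diffeomorphism, and $\log\det(I+\nabla w)\ge\operatorname{div}w-\|\nabla w\|_F^2$. Also $\log\rho(x+w)\ge\log\rho(x)+w\cdot\nabla\log\rho(x)-\beta^2\|w\|^2/2$. Therefore

$$1=\int\rho(x+w)\det(I+\nabla w)\,dx\ge e^{-1/4}\int e^{\operatorname{div}_\rho w}\rho\,dx .$$

The same holds for $-w$. Suppose $\zeta$ has density $\rho$ conditionally on some event containing $E'$. Jensen's inequality and rescaling give, for any smooth $w$,

$$\big|\mathbb E[\operatorname{div}_\rho w(\zeta)\mid E']\big|\le2\sup\big(\beta\|w\|+\|\nabla w\|_F\big)\Big(\tfrac14+\log\frac1{\mathbb P(E')}\Big).\tag{6.5}$$

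*Step 2: a test function.* Fix a 1-Lipschitz $f:\mathbb R^d\to\mathbb R$. For $s\in[t,1]$, define

$$\varphi_s(y)=\mathbb Ef\big(\tfrac ts\,y+\sqrt{v_s}\,G\big),\qquad v_s=(1-t)^2-\frac{t^2(1-s)^2}{s^2}.$$

Then $\varphi_t=f$ and $\mathbb E_k\varphi_1(Y_1)=\mathbb E_kf(Y_t)$. We have $v_s'=2t^2(1-s)/s^3$. So, for $s>t$,

$$\partial_s\varphi_s+\frac{y\cdot\nabla\varphi_s}s=\frac{1-s}s\operatorname{tr}\nabla^2\varphi_s,\qquad \|\nabla\varphi_s\|\le\frac ts,\qquad \|\nabla^2\varphi_s\|_F\le\frac{t^2}{s^2\sqrt{v_s}}.\tag{6.6}$$

The last bound follows from $\nabla^2\varphi_s=t^2s^{-2}v_s^{-1/2}\,\mathbb E[\nabla f\,G^\top]$ and Bessel's inequality $\|\mathbb E[\nabla f\,G^\top]\|_F^2\le\mathbb E\|\nabla f\|^2\le1$. Consequently

$$\frac{\|\nabla\varphi_s\|}s+\frac{1-s}s\|\nabla^2\varphi_s\|_F\le\omega_s:=\frac t{s^2}+\frac{v_s'}{2\sqrt{v_s}},\qquad \int_t^1\omega_s\,ds=2(1-t).\tag{6.7}$$

*Step 3: its drift along the flow.* Put

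$$\zeta_s=A_k^{-1}(Z_s-\mu_k),\qquad b_i=A_k^{-1}(\mu_i-\mu_k),\qquad \Gamma_i=A_k^{-1}\Sigma_iA_k^{-1}.$$

Let $\rho_i$ be the density of $\zeta_s$ given $K_s=i$. It is a convolution with $\mathcal N(0,(1-s)^2\Gamma_i)$, so $\nabla^2\log\rho_i\succeq-\kappa(1-s)^{-2}I$. By (3.1), (6.4) and (6.6), $\frac d{ds}\varphi_s(\zeta_s)=\sum_ir_i\psi_i(\zeta_s)$, where

$$\psi_i=\frac{1-s}s\Big[\operatorname{div}_{\rho_i}(\Gamma_i\nabla\varphi_s)+\operatorname{tr}\big((I-\Gamma_i)\nabla^2\varphi_s\big)\Big]-\frac{b_i\cdot\nabla\varphi_s}s .$$

Let $E_i=E\cap\{K_s=i\}$ for a fresh draw at time $s$. Lemma 6.2, applied to $(K_s,K_1)$, gives

$$\|b_i\|+\|I-\Gamma_i\|_F\le C\Delta_{ik}\le C\log(m/\mathbb P(E_i)).$$

Use (6.5) with $\beta=\sqrt\kappa/(1-s)$, and then (6.7). We obtain

$$|\mathbb E[\psi_i(\zeta_s)\mid E_i]|\le C\omega_s\log(m/\mathbb P(E_i)).$$

The average of this logarithm over $i$, given $E$, is at most $\log(m^2/\mathbb P(E))\le4\Lambda$. Also $\mathbb E[\sum_ir_i\psi_i(\zeta_s)\mid E]=\mathbb E[\psi_{K_s}(\zeta_s)\mid E]$. Integrate over $s\in[t',1]$ and let $t'\downarrow t$. This gives

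$$\big|\mathbb E[\varphi_1(\zeta_1)-f(\zeta_t)\mid E]\big|\le C\Lambda .$$

*Step 4: the endpoints.* By Lemma 6.1(a), $\mathbb E[\varphi_1(\zeta_1)\mid E]$ is within $C\sqrt\Lambda$ of $\mathbb E_kf(Y_t)$. In the notation of Lemma 6.3, $\zeta_t=y'$. So, by Lemmas 6.1–6.3, $\mathbb E[f(\zeta_t)\mid E]$ is within $C\sqrt\Lambda$ of $\mathbb E_jf(Y_t)$. Kantorovich duality yields $W_1:=W_1(\tilde p_t^j,\tilde p_t^k)\le C\Lambda$.

Talagrand's inequality [17] states that $W_2^2(\nu,\tilde p)\le2\,\mathrm{KL}(\nu\|\tilde p)$ for every law $\nu$. Pushing forward by $T_t^i$ gives $W_2^2(\nu,\tilde p_t^i)\le2e^{2L}\,\mathrm{KL}(\nu\|\tilde p_t^i)$.

Condition an optimal $W_1$ coupling on its two points being within distance $2W_1$. This event has probability at least $\frac12$, so each new marginal has relative entropy at most $\log2$ with respect to the old one. The triangle inequality gives $W_2(\tilde p_t^j,\tilde p_t^k)\le2W_1+C$. ∎

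Define $\varepsilon_s(j,k)=\|\tilde u_s^j-\tilde u_s^k\|_{L^2(\tilde p_s^j)}$. The linear growth of the fields gives $\varepsilon_s(j,k)\le C\sqrt d$.

**Lemma 6.6.** *Let $t\in(0,1)$ and $W=W_2(\tilde p_t^j,\tilde p_t^k)$. Then $\int_0^t\varepsilon_s(j,k)\,ds\le C(1+W\log(2d))$.*

*Proof.* Let $\mathrm{KL}_s=\mathrm{KL}(\tilde p_s^j\|\tilde p_s^k)$. Differentiate $\log(\tilde p_s^j/\tilde p_s^k)$ along the flow of $\tilde u^j$, take expectations and integrate by parts. This is valid because the fields and scores are Lipschitz, locally uniformly in $s\in(0,1)$. With (6.4), we obtain the relative de Bruijn identity (cf. [18]):

$$\frac d{ds}\mathrm{KL}_s=\int(\tilde u_s^j-\tilde u_s^k)\cdot\nabla\log\frac{\tilde p_s^j}{\tilde p_s^k}\;\tilde p_s^j\,dy=\frac s{1-s}\,\varepsilon_s^2 .$$

Put $\lambda_s=(1-s)/s$. For $s<t$, in each mode, $Y_s/s$ has the law of $Y_t/t+\sqrt{\lambda_s^2-\lambda_t^2}\,G$. Convexity of relative entropy and $\lambda_s^2-\lambda_t^2\ge\lambda_s(\lambda_s-\lambda_t)$ give

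$$\mathrm{KL}_s\le\frac{W^2}{2t^2(\lambda_s^2-\lambda_t^2)}\le\frac{sW^2}{2(1-s)(t-s)} .$$

Suppose $0<b-a\le\min(a,t-b)$. Then $b\le2a$ and $1-a\le2(1-b)$, so

$$\int_a^b\varepsilon_s^2\,ds\le\frac{1-a}a\,\mathrm{KL}_b\le\frac{2W^2}{t-b},\qquad\text{and hence}\qquad\int_a^b\varepsilon_s\,ds\le\sqrt2\,W.$$

Apply this to the intervals $[2^{-i-1}t,2^{-i}t]$ with $1\le i\le\log_2(2d)$, and to their mirror images in $[0,t]$. The rest of $[0,t]$ has length at most $1/d$ and contributes at most $C$. ∎

The next lemma uses the exponential-weights potential from online learning [19].

**Lemma 6.7.** *Let $g_t$, $t\in[0,1]$, be pseudometrics on $[m]$ that are bounded and measurable in $t$. Let $D_t=\int_0^tg_s\,ds$ and $R>0$. There are numbers $a_t(k)\ge0$ with $\int_0^1\sum_kc_ka_t(k)\,dt\le RH$ such that*

$$D_t(j,k)\le R\quad\Longrightarrow\quad g_t(j,k)\le a_t(j)+e^2a_t(k).$$

*Proof.* Define probability vectors $\pi_t(i\mid k)\propto c_ie^{-D_t(k,i)/R}$, and set $a_t(k)=\sum_i\pi_t(i\mid k)\,g_t(k,i)$. Consider

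$$\Phi_t=-\sum_kc_k\log\sum_ic_ie^{-D_t(k,i)/R}.$$

We have $\Phi_0=0$. Keeping only the term $i=k$ shows that $\Phi_1\le H$. Moreover $\Phi_t'=R^{-1}\sum_kc_ka_t(k)$ almost everywhere, which proves the integral bound.

If $D_t(j,k)\le R$, the triangle inequality for $D_t$ gives $\pi_t(\cdot\mid j)\le e^2\pi_t(\cdot\mid k)$. Now average $g_t(j,k)\le g_t(j,i)+g_t(k,i)$ over $i\sim\pi_t(\cdot\mid j)$. ∎

**Proof of (3.5).** Take $g_s(j,k)=\|\partial_sT_s^j-\partial_sT_s^k\|_{L^2(\tilde p)}$. Since $\|T_s^j-T_s^k\|_{L^2(\tilde p)}\le D_s(j,k)$, we have $|g_s-\varepsilon_s|\le LD_s$. Grönwall's inequality gives $D_t\le e^L\int_0^t\varepsilon_s\,ds$.

Fix $t$, and let $P_{jk}$ be the probability of $E=\{K_t=j,K_1=k\}$. Call a pair $j\ne k$ *frequent* if $P_{jk}\ge1/(m^2d)$. By Lemmas 6.5 and 6.6, frequent pairs satisfy $D_t(j,k)\le R:=C\Lambda^2$. For these pairs, Lemma 6.7 gives

$$\varepsilon_t(j,k)\le a_t(j)+e^2a_t(k)+LR .$$

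The remaining pairs $j\neq k$ have total probability at most $1/d$.

With $y,y'$ as in Lemma 6.3,

$$\|u_t^j(Z_t)-u_t^k(Z_t)\|\le\|A_j\tilde u_t^j(y)-A_k\tilde u_t^j(y')\|+2L\|y-y'\|+\|\tilde u_t^j(y)-\tilde u_t^k(y)\| .$$

The last term is a $2L$-Lipschitz function of $y$ whose mean under $\tilde p_t^j$ is at most $\varepsilon_t(j,k)$. By Lemmas 6.1–6.3, the mean of the right side given $E$ is at most $\varepsilon_t(j,k)+C\sqrt{h_{jk}}$. Both $K_t$ and $K_1$ have law $(c_k)$, so

$$\mathbb E\|u_t^{K_t}(Z_t)-u_t^{K_1}(Z_t)\|\le(1+e^2)\sum_kc_ka_t(k)+LR+\frac C{\sqrt d}+C\sqrt H .$$

The time integral of the right side is at most $C(1+H)\Lambda^2\le C\Lambda^3$. Lemma 6.4 gives (3.5). Item 2 follows as in Sec. 6.2.

**Straightness.** Write $\|x\|^2=\min(\|x\|^2,4d)+\Psi(x)$, where $\Psi(x)=(\|x\|^2-4d)_+$. The first summand is $4\sqrt d$-Lipschitz, and $\Psi$ is convex.

In each mode, $\|X_1-X_0\|$ has mean at most $\sqrt{2d}$ and variance at most $C$. Hence $\mathbb E\Psi(X_1-X_0)\le C$. By Jensen's inequality, the same bound holds for $\dot Z_t$, $\dot Z_t^*$, $Z_1-Z_0$ and $Z_1^*-Z_0^*$. The second formula for $S$ in Sec. 2.1 gives

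$$|S-S^*|\le8\sqrt d\;\mathbb E\int_0^1\|\dot Z_t-\dot Z_t^*\|\,dt+C\le C\sqrt d\,\Lambda^3 .$$

Dividing by $S^*\ge d/C$ (Lemma 6.8) and using (3.2) proves item 1.

**Jacobian.** Use $J,J',\delta u,\delta\chi$ as in Sec. 6.2, with both draws at time $t$. By (6.4),

$$(1-t)\Sigma_J\,\delta\chi=t\,\delta u+\xi,\qquad \xi=\mu_J-\mu_{J'}+(1-t)(\Sigma_{J'}-\Sigma_J)\chi_t^{J'}(Z_t).$$

The map $(1-t)\nabla\log\tilde p_t^k$ is centered and $(1+L)$-Lipschitz. So Lemmas 6.1(c) and 6.2 give $\mathbb E\|\xi\|^2\le CH$. Since $I\preceq\Sigma_J^{-1}\preceq\kappa I$,

$$t^2\|\delta u\|^2\le2t(1-t)\,\delta u\cdot\delta\chi+\kappa^2\|\xi\|^2,\qquad t(1-t)\|\delta u\|\|\delta\chi\|\le2\kappa\big(t^2\|\delta u\|^2+\|\xi\|^2\big).\tag{6.8}$$

Along a flow, $\frac d{dt}\log p_t(Z_t)=-\operatorname{div}u_t(Z_t)$. Both $\log p_t$ and $\operatorname{div}u_t$ grow at most quadratically, locally uniformly in $t\in(0,1)$. So the differential entropy of $p_t$ has derivative $\mathbb E\operatorname{div}u_t(X_t)$, and the same holds within each mode.

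Let $\mathcal I(t)\in[0,H]$ be the mutual information between $K$ and $X_t$. Taking the trace in (6.3) gives $\mathcal I'(t)=\frac12\mathbb E[\delta u\cdot\delta\chi]$. Integration by parts gives $\int_\eta^{1-\eta}t(1-t)\mathcal I'(t)\,dt\le H$ for $\eta\in(0,\frac12)$. Take expectations in (6.8), integrate, and let $\eta\to0$. This proves item 3. ∎

### 6.4. Lower Bounds and Proof of Theorem 3.3

**Lemma 6.8.** *(a) Suppose all $\Sigma_k=I$, with $m=1$ allowed. Put $a=\mathbb E\|\mu_K\|^2+d/2$ and $\mathcal L=\int_0^1\mathbb E\|X_1-X_0-u_t(X_t)\|^2dt$. Then*

$$\sqrt S\ge2\big(\sqrt{a+\mathcal L/4}-\sqrt a\big).$$

*(b) In the general model of Sec. 3.1, if $\tilde p=\mathcal N(0,I)$ and Assumption 1 holds, then $S^*\ge d/C$.*

*Proof.* (a) We have $\mathbb E\|Z_{1/2}\|^2=a$ and $\mathbb E\|Z_0\|^2=\mathbb E\|Z_1\|^2=a+d/2$. Also

$$\mathbb E\|Z_1-Z_0\|^2\le\mathbb E\int_0^1\|\dot Z_t\|^2dt=2d-\mathcal L .$$

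The parallelogram law gives $\mathbb E\|(Z_0+Z_1)/2\|^2\ge a+\mathcal L/4$. On the other hand,

$$Z_0+Z_1-2Z_{1/2}=\int_0^1\operatorname{sign}(t-\tfrac12)\big(\dot Z_t-(Z_1-Z_0)\big)dt$$

has $L^2$ norm at most $\sqrt S$. The triangle inequality proves (a).

(b) Work in the $k$-th unimodal problem, and let $\mathsf h$ denote differential entropy. The inverse of $T_1^k$ is $e^L$-Lipschitz, so $\mathsf h(Y_1)\ge\mathsf h(G)-Ld$. For $t\le\frac12$, the mutual information between $Y_1$ and $Y_t$ is at most $d\log(n_t/(1-t))\le d\log2$. Hence $\mathsf h(Y_1\mid Y_t)\ge\mathsf h(G)-(L+\log2)d$.

Gaussians maximize entropy for a given second moment, so $\mathbb E\|Y_1-\mathbb E[Y_1\mid Y_t]\|^2\ge e^{-2L}d/4$. Since $Y_1-Y_0=(Y_1-Y_t)/(1-t)$, we get $\mathcal L\ge e^{-2L}d/8$. Part (a) gives $\tilde S_k\ge d/C$, and (3.2) finishes the proof. ∎

**Proof of item 1.** Let $m=2^d$, and let the means be the points of $\{\pm1\}^d$. Revealing $Y_1$ can only lower the regression loss. So, for any common shape,

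$$\mathcal L\ge\int_0^1\mathbb E\big\|Y_0-\mathbb E[Y_0\mid\mu_K+(1-t)Y_0]\big\|^2dt=v_0d .$$

Here $v_0>0$ is an absolute constant, because the coordinates are independent copies of one noisy scalar estimation problem. Lemma 6.8(a), with $a=3d/2$, gives $S\ge v_1d$ for an absolute constant $v_1>0$.

Now consider the block $Y_1=\alpha U+\tau G$ in $\mathbb R^n$ from Sec. 4, with $\alpha=\sqrt{1-\tau^2}$. It is centered and isotropic. With $b_t^2=(1-t)^2+t^2\tau^2$, its field is

$$\tilde u_t(y)=\frac{b_t'}{b_t}\,y+\alpha\Big(1-\frac{tb_t'}{b_t}\Big)\mathbb E[U\mid Y_t=y].$$

The conditional mean has Jacobian $t\alpha b_t^{-2}\,\mathrm{Cov}(U\mid Y_t=y)$. Since $U$ is bounded and $b_t$ is bounded below, the field is $L$-Lipschitz for some $L=L(n,\tau)$.

The flow $\tilde Z$ of this block has kinetic energy at most $2n$. Its straightness is therefore at most

$$2n-\mathbb E\|\tilde Z_1-\tilde Z_0\|^2=2\,\mathbb E[\tilde Z_0\cdot\tilde Z_1]\le2\sqrt n\,\mathbb E\|\tilde Z_0\|_\infty+2\tau n\le2\sqrt{2n\log(2n)}+2\tau n .$$

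Here we wrote $\tilde Z_1=\alpha U+\tau G$ on an enlarged probability space. Choose $n$ and $\tau$ so that the right side is at most $v_1n/B$.

For $d$ a multiple of $n$, let $\tilde q$ be the product of $d/n$ blocks. The constant $L$ is unchanged and straightness adds over blocks, so $S^*\le v_1d/B\le S/B$. Since $B\ge4$,

$$\sqrt S-\sqrt{S^*}\ge\tfrac12\sqrt{v_1d}\ge c\sqrt{\log m}.\qquad∎$$

Appending independent Gaussian coordinates to source and target adds the same constant per coordinate to $S$ and $S^*$. So the ratio $(\log m)/d$ can be made any small constant while $S/S^*$ stays bounded away from 1. This proves the last claim of Sec. 3.2.

**Proof of item 2.** Here $\tilde u_t(y)=\gamma_ty$ with $\gamma_t=(2t-1)/n_t^2$, so $L_t=|\gamma_t|>0$. Take $d=m$ and $\mu_k=n_tR\,e_k$ for some $R>0$. Then

$$\nabla u_t(x)=\gamma_t\big(I-n_t^{-2}\,\mathrm{Cov}(\mu_K\mid X_t=x)\big).$$

Its $k$-th diagonal entry shows that

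$$\|\nabla u_t\|_{\rm op}\ge L_t\big(R^2r_k(1-r_k)-1\big).\tag{6.9}$$

For $m=2$, evaluate (6.9) where $r_1=\frac12$ and let $R\to\infty$. This proves the first claim.

For $m\ge3$, condition on $K=1$ by symmetry, and write $X_t=n_t(Re_1+G)$. Then

$$\log\frac{r_1}{1-r_1}=R\,(R+G_1-F_R),\qquad F_R=\frac1R\log\sum_{k\ge2}e^{RG_k}.$$

Jensen's inequality gives $\log(m-1)/R\le\mathbb EF_R\le R/2+\log(m-1)/R$. By continuity there is an $R$ with $\mathbb EF_R=R$, and it satisfies $\log(m-1)\le R^2\le2\log(m-1)$.

The function $F_R$ is 1-Lipschitz in $G$, so its variance is at most 1. Thus $|F_R-R|\le2$ with probability at least $\frac34$. Since $G_1$ is independent of $F_R$, the event $|R+G_1-F_R|\le1/R$ has probability at least $c/R$. On this event, $r_1(1-r_1)\ge e/(1+e)^2>\frac16$. Substituting into (6.9) completes the proof. ∎
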